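# Bounding the Regret of Neural Dueling Bandit via a One-Step Argument

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In music streaming recommendation, the Neural Dueling Bandit (NDB) algorithm of Zhang et al. (KDD 2022) trains a ranking model online from debiased feedback. Its main guarantee is a regret bound of order $O(d^{1/2}T^{3/4})$. The existing proof combines a one-point gradient estimator with the regret analysis of online gradient descent. In this paper, we prove the bound in a few lines, using neither tool. The current model ranks its own recommendation first, and a reciprocal rank above $1/2$ must equal $1$. Hence, unless the bound is trivial, the smoothed loss has zero gradient at the current model, and smoothness finishes the proof. The argument removes two of the three terms in the bound, and it holds run by run, for any initialization and any number of dueling models. It also shows that the guarantee follows from the assumptions, whatever the update rule.

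## CCS CONCEPTS

• **Theory of computation** → **Online learning theory**; • **Information systems** → **Recommender systems**.

## KEYWORDS

dueling bandit, regret bound, reciprocal rank

## 1 INTRODUCTION

A streaming recommender chooses songs one at a time and learns from whether each song is played or skipped. This feedback is unreliable, because an inattentive listener skips nothing. Zhang et al. [8] designed NDB for this setting. It reweights the observed rewards and compares them with the rewards imputed to random perturbations of the current model. The unbiasedness of the reweighting follows directly from the definition of the weights. The main theoretical result is the regret bound [8, Theorem 5.1].

The proof in [8] follows the trajectory of the algorithm. It identifies the expected update with the gradient of a smoothed loss, applies the regret bound of online gradient descent, takes expectations, and then pays for nonconvexity and smoothing. As written, it treats one update per step, a start at the origin, and a comparator independent of the random perturbations. NDB makes $K$ updates per step from a random start, and its comparator is chosen in hindsight.

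In this paper, we bound each step separately, without following the trajectory. The proof is self-contained and deterministic, and it yields the inequality of [8] with its original constants. It uses the definition of NDB's imputed reward. We show by a counterexample that some use of this definition is necessary, since the stated bound fails for arbitrary Lipschitz rewards.

## 2 RELATED WORK

**Bandit gradient descent** optimizes a sequence of losses from function values alone. Flaxman et al. [2] used Stokes' theorem to obtain a one-point gradient estimator and combined it with the analysis of Zinkevich [9]. Yue and Joachims [7] adapted this method to dueling feedback, and Zhang et al. [8] applied it to NDB. More recently, Barakat et al. [1] treated hidden-convex losses, and He and Zhang [3] gave a high-probability analysis for convex losses without Lipschitz assumptions. These analyses all concern the dynamics of gradient descent. We know of no proof of the NDB bound other than the one in [8].

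**Regularity of ranking objectives** determines when such analyses apply. The work closest to ours is that of Oosterhuis and de Rijke [5]. They used scale invariance to show that a nonconstant utility of a deterministic linear ranker cannot satisfy the Lipschitz assumption of [7]. The observation that Lipschitz conditions severely restrict rank-based objectives is theirs. We use a local form of this restriction, based on the gap between the values $1$ and $1/2$, to prove a regret bound. Our other ingredient is the standard quadratic estimate for smooth functions [4, Lemma 1.2.3]. The extension in Proposition 5.1 is a variant of the familiar principle that a smooth function is nearly flat where it is nearly extremal (see, e.g., [6]).

## 3 PROBLEM FORMULATION

This section recalls the parts of NDB that enter the regret bound, together with the assumptions of [8]. We replace the session and step indices $(n,b)$ of [8] by a single index $t\in[T]$.

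**Table 1: Notation.**

| Symbol | Explanation |
|---|---|
| $T=BN$ | Total number of steps |
| $\Omega\subseteq\mathbb R^d$ | Parameter space, with Euclidean norm |
| $\theta_t$ | Parameter that makes the recommendation at step $t$ |
| $\gamma,\ \delta,\ K$ | Stepsize, exploration radius, number of dueling models |
| $r_t^{\rm mod},\ \tilde r_t$ | Modified reward, imputed reward |
| $\ell_t,\ \hat\ell_t$ | Loss, smoothed loss |

### 3.1 Neural Dueling Bandit (NDB)

At step $t$, each parameter $\theta\in\mathbb R^d$ sorts the candidate songs by predicted relevance. NDB recommends the song $s_t$ at the head of the list produced by $\theta_t$, with ties resolved as in that list. The *imputed reward* is $\tilde r_t(\theta):=1/\mathrm{rank}_\theta(s_t)$. Thus

$$
\tilde r_t(\theta_t)=1,\qquad \tilde r_t(\theta)\in\{1,\tfrac12,\tfrac13,\dots\}\quad\text{for all }\theta. \tag{1}
$$

The *modified reward* $r_t^{\rm mod}\in[0,1]$ is the binary feedback multiplied by an importance weight of at most $1$. The loss and its smoothed version are

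$$
\ell_t(\theta):=\max\{0,\ \tilde r_t(\theta)-r_t^{\rm mod}\}\in[0,1],\qquad
\hat\ell_t(\theta):=\mathbb E_u[\ell_t(\theta+\delta u)],
$$

where $u$ is uniform on the unit ball. To obtain $\theta_{t+1}$, NDB applies the update $\theta\leftarrow\theta-\gamma\,\ell_t(\theta+\delta q)\,q$ a total of $K$ times, each time with a fresh uniform unit vector $q$. The *regret* is

$$
\mathrm{Reg}:=\sum_{t=1}^T\big[\ell_t(\theta_t)-\ell_t(\theta^*)\big],\qquad
\theta^*\in\arg\min_{\theta\in\Omega}\sum_{t=1}^T\ell_t(\theta).
$$

### 3.2 Regret Bound of NDB

The assumptions of [8, Theorem 5.1] are the following, for every $t$.

- **(A1)** $\theta_t\in\Omega$, and $\|\theta\|^2\le C_\theta$ for all $\theta\in\Omega$.
- **(A2)** $|\tilde r_t(\theta+\delta u)-\tilde r_t(\theta)|\le L\delta$ for all $\theta\in\Omega$ and $\|u\|\le1$.
- **(A3)** $\hat\ell_t$ is differentiable, and its gradient is $L_{\rm g}$-Lipschitz with $L_{\rm g}\le\delta$.

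NDB has no projection step, so $\theta_t\in\Omega$ is an assumption. It is implicit in the definition of $\Omega$ in [8] and is used in Eq. (10) there. Assumption (A2) is weaker than the $L$-Lipschitz continuity assumed in [8], and is the consequence of it used to derive Eq. (12) there. The bound to be proved is

$$
\mathbb E[\mathrm{Reg}]\le\frac{d}{2\gamma\delta}C_\theta+\frac{d\gamma}{\delta}T+2(C_\theta+L)\delta T. \tag{2}
$$

## 4 ONE-STEP ARGUMENT: THE PROPOSED APPROACH

In this section, we show that the last term of Eq. (2) alone bounds the regret.

### 4.1 Approach Overview

Losses lie in $[0,1]$, so only the case $L\delta<1/2$ needs an argument. It has two ingredients:

1. *Rank gap.* A perturbation of size $\delta$ changes the reward by less than $1/2$, so it cannot move $s_t$ out of first place.
2. *Stationarity.* The smoothed loss therefore attains its maximum at $\theta_t$. Its gradient vanishes there, so it can fall by at most $2C_\theta\delta$ within $\Omega$.

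### 4.2 Regret Bound via the Rank Gap

**Theorem 4.1 (Pathwise Regret Bound).** *Let the contexts, the feedback, the initialization, $K\ge1$ and $\gamma,\delta>0$ be arbitrary. On every run of NDB that satisfies (A1)–(A3),*

$$
\ell_t(\theta_t)-\ell_t(z)\le2(C_\theta+L)\delta\qquad\text{for all }t\in[T],\ z\in\Omega. \tag{3}
$$

*Hence $\mathrm{Reg}\le2(C_\theta+L)\delta T$ on that run. In particular, if the assumptions hold almost surely, then Eq. (2) holds.*

The complete proof is in Appendix A.1. It does not depend on Section 5.

**Remark 1.** The choice $\delta=\Theta(d^{1/2}T^{-1/4})$ in [8, Remark 1] gives the rate $O(d^{1/2}T^{3/4})$ stated there. Since Eq. (3) holds for all $z$ at once, the comparator may depend on the whole run, and may even change at every step.

## 5 DISCUSSION

**Strength of the assumptions.** Theorem 4.1 never uses the update rule, so it also holds for a model that is never trained. The assumptions are correspondingly restrictive, as [5] would suggest. For example, if $\Omega$ is connected and $\tilde r_t$ is Lipschitz on $\Omega$, then $\tilde r_t$ is constant on $\Omega$, because it takes finitely many values. The regret is then zero, however ties are resolved. Thus Eq. (2) is true, but it is not evidence that NDB learns. This has no bearing on the experimental results of [8].

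**Continuous surrogate rewards.** One could avoid this rigidity by replacing the reciprocal rank with a Lipschitz surrogate. A one-step argument still applies, provided that the current model gives its own recommendation the largest possible reward.

**Proposition 5.1 (Surrogate Rewards).** *Replace $\tilde r_t$ by any measurable function $\mathbb R^d\to[0,1]$ that attains its maximum at $\theta_t$. On every run that satisfies (A1)–(A3), $\mathrm{Reg}\le(4C_\theta+3L)\delta T$.*

So the discreteness of ranks saves only a factor of at most $2$. It is not needed for the rate in Remark 1.

**Difference with the gradient descent analysis.** The proof in [8] uses no property of the reward beyond boundedness and regularity. The next proposition records what that method gives, and shows that these properties alone do not imply Eq. (2).

**Proposition 5.2 (Arbitrary Rewards).** *Let $K=1$ and fix $\theta_1\in\Omega$. Replace $\tilde r_t$ by any $L$-Lipschitz function $\mathbb R^d\to[0,1]$ chosen before the perturbation of step $t$ is drawn. Assume (A1) and (A3) on every run.*

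*(a) For each fixed $z\in\Omega$,*

$$
\mathbb E\sum_{t=1}^T[\ell_t(\theta_t)-\ell_t(z)]\le\frac{d\,\|\theta_1-z\|^2}{2\gamma\delta}+\frac{d\gamma}{2\delta}T+2(C_\theta+L)\delta T.
$$

*(b) There is such an instance, with $\theta_1\ne0$, for which Eq. (2) is false.*

Part (a) is the classical argument of [2, 8, 9], included for comparison, and we claim no novelty or simplification for it. It gives the right-hand side of Eq. (2) when $\theta_1=0$ and the comparator is fixed. Part (b) shows that a proof of Eq. (2) for general initializations must use more about the reward. Theorem 4.1 uses only Eq. (1).

## 6 CONCLUSION

This paper gives an elementary proof of the regret bound of NDB. Apart from a trivial case, the assumptions force the smoothed loss to be stationary at every iterate, and this bounds the regret of each step. The resulting bound is smaller than the original and holds run by run. A guarantee that reflects the effect of NDB's training would require different assumptions or a different loss.

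## A APPENDIX: DETAILED PROOFS

### A.1 Proof of Theorem 4.1

*Proof.* Since $0\le\ell_t\le1$, Eq. (3) is immediate if $L\delta\ge1/2$. Assume $L\delta<1/2$.

For $\|u\|\le1$, (A2) gives $\tilde r_t(\theta_t+\delta u)\ge1-L\delta>1/2$, so $\tilde r_t(\theta_t+\delta u)=1$ by Eq. (1). Thus $\ell_t$ equals its global maximum $1-r_t^{\rm mod}$ on the whole ball of radius $\delta$ about $\theta_t$. As $\hat\ell_t$ is an average of values of $\ell_t$, it follows that $\hat\ell_t(\theta_t)=\ell_t(\theta_t)$ and that $\theta_t$ maximizes $\hat\ell_t$ over $\mathbb R^d$. Hence $\nabla\hat\ell_t(\theta_t)=0$.

By (A3), the gradient has norm at most $\delta\rho$ at distance $\rho$ from $\theta_t$. Integrating along the segment from $\theta_t$ to $z$ gives

$$
\ell_t(\theta_t)=\hat\ell_t(\theta_t)\le\hat\ell_t(z)+\frac\delta2\|z-\theta_t\|^2\le\ell_t(z)+L\delta+2C_\theta\delta .
$$

The last inequality uses (A2) at $z$, the fact that $\max\{0,\cdot\}$ is $1$-Lipschitz, and $\|z-\theta_t\|^2\le4C_\theta$ from (A1). This proves Eq. (3). Summing over $t$ with $z=\theta^*$ bounds the regret, and Eq. (2) follows because its first two terms are nonnegative. □

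### A.2 Proof of Proposition 5.1

*Proof.* Let $m:=\ell_t(\theta_t)=\max\ell_t$, so that $\hat\ell_t\le m$ everywhere. By (A2), $|\hat\ell_t-\ell_t|\le L\delta$ on $\Omega$. Fix $z\in\Omega$ and put $h:=z-\theta_t$.

By (A3), for $s\ge0$ the function $s\mapsto\hat\ell_t(\theta_t+sh)+\hat\ell_t(\theta_t-sh)$ has derivative at least $-2s\delta\|h\|^2$. Integrating over $[0,1]$ gives the middle inequality in

$$
\ell_t(z)+L\delta+m\ \ge\ \hat\ell_t(\theta_t+h)+\hat\ell_t(\theta_t-h)\ \ge\ 2\hat\ell_t(\theta_t)-\delta\|h\|^2\ \ge\ 2(m-L\delta)-4C_\theta\delta .
$$

Thus $m-\ell_t(z)\le(4C_\theta+3L)\delta$. Sum over $t$ with $z=\theta^*$. □

### A.3 Proof of Proposition 5.2

*Proof of (a).* We use the identity of [2, Lemma 2.1]: if $\ell$ is Lipschitz, $\hat\ell$ is its average over balls of radius $\delta$, and $q$ is a uniform unit vector, then $\mathbb E[\ell(\theta+\delta q)q]=(\delta/d)\nabla\hat\ell(\theta)$. Expanding the square in the update therefore gives

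$$
\mathbb E\|\theta_{t+1}-z\|^2\le\mathbb E\|\theta_t-z\|^2-\frac{2\gamma\delta}{d}\,\mathbb E\langle\nabla\hat\ell_t(\theta_t),\theta_t-z\rangle+\gamma^2 .
$$

By (A1), (A3) and $|\hat\ell_t-\ell_t|\le L\delta$,

$$
\ell_t(\theta_t)-\ell_t(z)\le\langle\nabla\hat\ell_t(\theta_t),\theta_t-z\rangle+2(C_\theta+L)\delta .
$$

Combine the two inequalities and sum over $t$. □

*Proof of (b).* Let $\varepsilon=10^{-3}$, $d=1$, $\Omega=[-1,1]$, $C_\theta=1$, $\theta_1=3/4$, $r_t^{\rm mod}=0$, and

$$
L=\varepsilon,\qquad\delta=2\varepsilon^2,\qquad\gamma=\varepsilon^4,\qquad T=\frac1{2\gamma\delta\varepsilon},\qquad g(\theta)=\frac{1+\sin(2\varepsilon\theta)}2 .
$$

Set $\tilde r_t=g$ if $|\theta_t|\le1-\gamma$, and $\tilde r_t\equiv0$ otherwise. As in NDB, the reward function depends on the current model.

Each update has length at most $\gamma$, and no movement occurs when $|\theta_t|>1-\gamma$, so (A1) holds. Since $|g'|\le L$ and $|g''|\le\delta$, the Lipschitz condition and (A3) hold. As $g$ is strictly increasing on $\Omega$, we have $\theta^*=-1$, and every term of the regret is nonnegative.

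The conditional mean of $\theta_{t+1}-\theta_t$ is

$$
-\frac\gamma2\big[\ell_t(\theta_t+\delta)-\ell_t(\theta_t-\delta)\big]\in[-\gamma\delta\varepsilon,\,0].
$$

Hence every partial sum of these means lies in $[-1/2,0]$. The partial sums of the centered increments form a martingale $(M_t)$ with $\mathbb EM_T^2\le\gamma^2T=\varepsilon/4$. The Kolmogorov–Doob inequality, $\Pr\{\max_{t\le T}|M_t|\ge a\}\le\mathbb EM_T^2/a^2$, shows that $\max_{t\le T}|M_t|<1/8$ with probability at least $1-16\varepsilon$.

On that event, $\theta_t\in[1/8,7/8]$ for all $t$. Each step then contributes at least $g(1/8)-g(-1)\ge\frac98\varepsilon\cos(2\varepsilon)$ to the regret. Therefore

$$
\gamma\delta\,\mathbb E[\mathrm{Reg}]\ge\tfrac9{16}(1-16\varepsilon)\cos(2\varepsilon)>0.55 .
$$

The right-hand side of Eq. (2), multiplied by $\gamma\delta$, equals $\frac12+\frac\varepsilon4+2\varepsilon(1+\varepsilon)<0.51$. So Eq. (2) fails for this instance. □
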